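\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue]{hyperref}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\C}{\mathfrak{C}}
\newcommand{\ind}{\mathbf{1}}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\title[Comparison and Uniqueness of Optimal Dividends]{Comparison and Uniqueness of Optimal Dividend Strategies in a General Risk Process}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We maximize the expected discounted utility of dividends paid until ruin, when the net income of the company is an arbitrary uncontrolled adapted c\`adl\`ag process. The utility is concave and strictly increasing, and may be linear. We assume an integrability condition and, if the utility grows linearly, that no downward jump occurs at a predictable time. The problem need be neither concave nor Markovian, yet its solutions are ordered path by path: with a lower discount rate and no less capital, the company always holds at least as much in reserve and is ruined no earlier. For each initial capital, the optimal strategy is unique exactly when the value is differentiable in the discount rate, hence for all but countably many rates. In that case the reserves of nearly optimal strategies converge to the optimal ones. For power utility, and for logarithmic utility under a logarithmic moment condition, we also find the large-reserve asymptotics of the value and, at positive times, of the optimal dividend rate.
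\end{abstract}

\maketitle

\section{Introduction}

De Finetti \cite{Fin} proposed to value an insurance company by the dividends it can distribute before ruin, and Gerber \cite{Gerb} solved this problem for the Cram\'er--Lundberg process. The theory has since advanced mostly one model at a time, through the Hamilton--Jacobi--Bellman (HJB) equation. See \cite{JeanShir} for Brownian motion, \cite{AM} for compound Poisson claims, \cite{APP,Loeffen} for spectrally negative L\'evy processes, \cite{RRS} for random profitability and \cite{Miao} for renewal processes.

Hubalek and Schachermayer \cite{Hub} applied a utility function to the dividend rate in a Brownian model, and \cite{BarPal} carried their criterion to the Cram\'er--Lundberg process. For exponential claims, Baran, Constantinescu and Palmowski \cite{BCP} derived the behaviour of the solution for large reserves. They treat power utility with a rational exponent and logarithmic utility, and take the dividend rate to be a nondecreasing function of the reserves. The claims do not appear in their limiting formulas. This suggests asking which properties of optimal dividends depend on no model at all.

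We work on a space $(\Omega,\F,(\F_t),\Pb)$ satisfying the usual conditions. The reserve process is
\begin{equation}\label{risk}
R_t=x+S_t,
\end{equation}
where $x\geq0$ and the net income $S$ is any adapted c\`adl\`ag process with $S_0=0$. The classical case is $S_t=\mu t-\sum_{i=1}^{N_t}Y_i$. Renewal, Cox and Hawkes arrivals, dependent claims and fractional Brownian perturbations also have this form. The strategy does not influence $S$, so interest on reserves and controlled reinsurance are not covered.

A strategy is an adapted, nondecreasing, right-continuous process $D$ with $D_{0-}=0$. The regulated process, the ruin time and the \emph{surviving reserve} are
\begin{equation*}
X_t=R_t-D_t,\qquad \tau=\inf\{t\geq0\colon X_t<0\},\qquad Z_t=X_t\ind_{\{t<\tau\}}.
\end{equation*}
We call $D$ admissible, and write $D\in\C(x)$, if almost surely, for all $t\geq 0$,
\begin{equation}\label{adm}
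X_t<0\quad\Longrightarrow\quad D_\infty=D_{t-}.
\end{equation}
Thus a lump sum cannot exceed the available funds, and nothing is paid after ruin. Indistinguishable strategies are identified.

Let $U\colon[0,\infty)\to[0,\infty)$ be continuous, concave and strictly increasing, with $U(0)=0$, and put $\ell=\lim_{c\to\infty}U(c)/c$. Let $d_t$ be a progressive density of the absolutely continuous part of $D$. Singular payments are valued at the marginal utility $\ell$, so the accumulated utility is
\begin{equation*}
A_t=\int_0^tU(d_s)\,ds+\ell\Big(D_t-\int_0^td_s\,ds\Big),\qquad A_{0-}=0.
\end{equation*}
The value function is
\begin{equation}\label{value}
v(x,\beta)=\sup_{D\in\C(x)}J_\beta(D),\qquad J_\beta(D)=\E\int_{[0,\infty)}e^{-\beta t}\,dA_t .
\end{equation}
For $U(c)=c$ this is de Finetti's problem. For $\ell=0$ it is the criterion of \cite{Hub,BCP}, maximized over all adapted strategies. With $\bar S_t=\sup_{s\leq t}S_s$, we assume throughout:
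\begin{itemize}
\item[(A1)] there is $\beta_0\geq0$ such that $\E\int_0^\infty e^{-\beta t}U(\bar S_t)\,dt<\infty$ for all $\beta>\beta_0$, and only such $\beta$ are considered;
\item[(A2)] if $\ell>0$, then $\Delta S_\sigma\geq0$ a.s.\ on $\{0<\sigma<\infty\}$ for every predictable time $\sigma$.
\end{itemize}
Both hold, with $\beta_0=0$, if the premium rate is bounded and the claim arrivals have a stochastic intensity, whatever the claim sizes.

Because of ruin, the set $\C(x)$ is in general not convex, as stressed in \cite{RRS}. Hence even a strictly concave utility gives no direct route to uniqueness. There is also no finite-dimensional HJB equation in this generality. Our main results are nevertheless the following.
\begin{itemize}
\item Lowering the discount rate, without lowering the capital, can only raise the optimal reserves and postpone ruin, on almost every path (Theorem \ref{thm:comp}).
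\item For each $x$, the optimal strategy is unique, and is approached by all nearly optimal ones, exactly when $v(x,\cdot)$ is differentiable at $\beta$. This excludes at most countably many rates (Theorem \ref{thm:uniq}).
\end{itemize}
We know of no earlier versions of these statements, even for the Cram\'er--Lundberg process with general claims.

The proofs use order in place of convexity: two strategies can be exchanged for a richer and a poorer one without changing their total utility. The underlying lattice method is due to Topkis \cite{Topkis}. It gives monotonicity in patience for deterministic nonconcave growth in \cite{AMP}, and strong solutions of mean field games in \cite{Dianetti}. Comparing discount rates through the sign of continuation values is an idea of Quah and Strulovici \cite{QS}. Strict comparison as a source of generic uniqueness is familiar from total variation minimization \cite{CD}. Existence theorems for singular control of diffusions, in the weak formulation, are in \cite{BR,Cohen}; we need existence in the given filtration, and prove it as a first step.

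Section \ref{sec:lattice} sets up the exchange, and Section \ref{sec:main} proves the main results. Section \ref{sec:asympt} treats large reserves. Section \ref{sec:error} gives an error bound for approximate solutions, together with examples showing the limits of the results.

\section{The Lattice of Admissible Strategies}\label{sec:lattice}

Primes and superscripts on $D$ carry over to $X,Z,\tau,d$ and $A$. Put $U_0(c)=U(c)-\ell c$. This function is concave and nondecreasing, $U_0(c)/c\to0$, and
\begin{equation}\label{split}
A_t=\int_0^tU_0(d_s)\,ds+\ell D_t .
\end{equation}

\begin{lem}\label{lem:basic}
Let $D\in\C(x)$.
\begin{enumerate}
\item[(a)] On $\{\tau<\infty\}$, $D$ is constant on $[\tau,\infty)$, $X_\tau\leq0$ and $D_\tau=D_{\tau-}\vee R_\tau$.
\item[(b)] If $s\leq t$ and $D_t>D_{s-}$, then $D_t\leq\sup_{[s,t]}R$. Consequently $D_t\leq x+\bar S_t$ and
$A_t\leq\bar A_t:=(1+t)U(x+\bar S_t)$.
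\item[(c)] If $D'\in\C(x')$, $x'\leq x$ and $Z'\leq Z$, then $\tau'\leq\tau$. For a given $x$, the process $Z$ determines $D$.
\end{enumerate}
\end{lem}

\begin{proof}
(a) Right-continuity gives $X_\tau\leq0$. If $X_\tau<0$, apply \eqref{adm} at $\tau$. If $X_\tau=0$, then $D_\tau=R_\tau$, and we apply \eqref{adm} at times $t_n\downarrow\tau$ with $X_{t_n}<0$.

(b) Let $\sigma$ be the first time in $[s,t]$ at which $D$ equals $D_t$. If $D_{\sigma-}<D_\sigma$, then \eqref{adm} gives $D_t=D_\sigma\leq R_\sigma$. Otherwise $\sigma>s$, and \eqref{adm} gives $D\leq R$ on $[s,\sigma)$, so $D_t=D_{\sigma-}\leq R_{\sigma-}$. Taking $s=0$ gives $D_t\leq x+\bar S_t$. By Jensen's inequality on an interval of length $1+t$, we have $\int_0^tU_0(d_s)\,ds\leq(1+t)U_0(D_t)$. The bound on $A_t$ follows from \eqref{split}.

(c) Suppose $\tau<\tau'$. Then $X'=0$ on $[\tau,\tau')$, so $S=D'-x'$ is nondecreasing there. Moreover,
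\[
D_{\tau-}-x\leq D'_{\tau-}-x'\leq D'_\tau-x'=S_\tau,
\]
so $X_\tau=0$ by (a). Hence $X_t=S_t-S_\tau\geq0$ on $[\tau,\tau')$, contradicting the definition of $\tau$. If $x=x'$ and $Z=Z'$, it follows that $\tau=\tau'$. Then $D=D'$ before $\tau$, and by (a) also afterwards.
\end{proof}

Tonelli's theorem gives
\begin{equation}\label{parts}
J_\beta(D)=\beta\,\E\int_0^\infty e^{-\beta t}A_t\,dt .
\end{equation}
Since $U$ is subadditive, (A1) implies $\E\int_0^\infty(1+t)e^{-\beta t}\bar A_t\,dt<\infty$ for all $\beta>\beta_0$. Thus $v(x,\cdot)$ is finite. It is convex, being a supremum of convex functions. When $x$ and $\beta$ are fixed, we call $r(D)=v(x,\beta)-J_\beta(D)$ the \emph{regret} of $D$.

\begin{lem}\label{lem:exchange}
For $D\in\C(x)$ and $D'\in\C(x')$ there are strategies $D^\vee\in\C(x\vee x')$ and $D^\wedge\in\C(x\wedge x')$ such that
\begin{gather*}
Z^\vee=Z\vee Z',\quad Z^\wedge=Z\wedge Z',\quad \tau^\vee=\tau\vee\tau',\quad \tau^\wedge=\tau\wedge\tau',\\
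A^\vee+A^\wedge=A+A'.
\end{gather*}
\end{lem}

\begin{proof}
Let $\rho=\tau\wedge\tau'$. On $\{\rho<\infty\}$ we may name the two strategies so that $\tau'=\rho$ and $X'_\rho\leq X_\rho$. Indeed, if $\tau'<\tau$, then $X'_\rho\leq0\leq X_\rho$. This naming is $\F_\rho$-measurable. Define the adapted processes
\[
(X^\vee_t,X^\wedge_t)=
\begin{cases}
(X_t\vee X'_t,\;X_t\wedge X'_t),&t\leq\rho,\\
(X_t,\;X'_t),&t\geq\rho.
\end{cases}
\]
The two lines agree at $\rho$. Put $D^\vee=(x\vee x')+S-X^\vee$ and $D^\wedge=(x\wedge x')+S-X^\wedge$. The paths $S-X=D-x$ and $S-X'=D'-x'$ are nondecreasing and right-continuous, and so are their minimum and maximum. Hence $D^\vee$ and $D^\wedge$ are strategies. Both new reserves are nonnegative before $\rho$, which gives the formulas for the ruin times and the surviving reserves.

For $t>\rho$, condition \eqref{adm} is inherited from $D$ and $D'$. At $t=\rho$ it remains to exclude a jump. If $X'_\rho<0$, then $D'$ does not jump at $\rho$, and
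\[
D^\wedge_{\rho-}-(x\wedge x')\geq D'_{\rho-}-x'=D'_\rho-x'=D^\wedge_\rho-(x\wedge x').
\]
So $D^\wedge$ does not jump either. If $X_\rho<0$, then also $X'_\rho<0$. Neither $D$ nor $D'$ jumps at $\rho$, so $D^\vee$ does not. Both strategies are therefore admissible.

Clearly $D^\vee+D^\wedge=D+D'$. At a time $t\neq\rho$ where all four processes are differentiable, $(d^\vee_t,d^\wedge_t)$ is a permutation of $(d_t,d'_t)$. This is immediate if $t>\rho$ or $X_t\neq X'_t$. In the remaining case, differentiability of the minimum forces $d_t=d'_t$. Now \eqref{split} gives the last identity.
\end{proof}

In particular, for $x=x'$,
\begin{equation}\label{regret}
r(D^\vee)+r(D^\wedge)=r(D)+r(D').
\end{equation}

\begin{lem}\label{lem:closure}
Let $D^n\in\C(x)$. Suppose that $\tau^n$ converges a.s.\ in $[0,\infty]$ and that $Z^n$ converges $dt\otimes\Pb$-a.e. Then there is $D\in\C(x)$ such that, a.s., $\limsup_nA^n_t\leq A_t$ for all $t$.
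\end{lem}

This lemma is proved in Appendix \ref{appa}. It is the only step that needs (A2).

\begin{thm}\label{thm:exist}
Under \textup{(A1)} and \textup{(A2)}, the supremum in \eqref{value} is attained.
\end{thm}

\begin{proof}
Choose $D^n$ with $r(D^n)\leq2^{-n}$. By Lemma \ref{lem:exchange} and \eqref{regret}, for $N\leq M$ there is $D^{N,M}\in\C(x)$ with
\[
Z^{N,M}=\max_{N\leq n\leq M}Z^n,\qquad \tau^{N,M}=\max_{N\leq n\leq M}\tau^n,\qquad r(D^{N,M})\leq2^{1-N}.
\]
As $M\to\infty$ and then $N\to\infty$, the pair $(Z^{N,M},\tau^{N,M})$ converges pointwise to $(\limsup Z^n,\limsup\tau^n)$. Convergence in the finite measure $e^{-t}dt\otimes\Pb$ is metrizable. So a diagonal sequence $M=M(N)$ converges in measure, and a subsequence of it converges almost everywhere. Let $D$ be the strategy that Lemma \ref{lem:closure} provides for this subsequence. Fatou's lemma in \eqref{parts}, with the majorant $\bar A$, gives $J_\beta(D)\geq v(x,\beta)$.
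\end{proof}

\section{Comparison and Uniqueness}\label{sec:main}

For fixed $\beta$, denote the expected discounted utility collected after time $t$ by
\[
H_D(t)=\E\int_{(t,\infty)}e^{-\beta s}\,dA_s .
\]
Writing $e^{hs}=1+h\int_0^se^{ht}\,dt$, we obtain, for every real $h<\beta-\beta_0$,
\begin{equation}\label{shift}
J_{\beta-h}(D)=J_\beta(D)+h\int_0^\infty e^{ht}H_D(t)\,dt .
\end{equation}
Let $m_T$ be the measure $dt\otimes\Pb$ on $[0,T]\times\Omega$. The next lemma expresses that a richer company can at any moment start copying a poorer one and spend the difference.

\begin{lem}\label{lem:spare}
Fix $x$ and $\beta$. For $D,D'\in\C(x)$ with $Z\geq Z'$, put
\[
Q(t)=r(D)+H_D(t)-H_{D'}(t).
\]
\begin{enumerate}
\item[(a)] For all $t\geq0$, we have $Q(t)\geq\ell e^{-\beta t}\,\E(Z_t-Z'_t)\geq0$.
\item[(b)] For all $T,\epsilon>0$ there is $\delta>0$, independent of $D$ and $D'$, such that $m_T\{Z-Z'>\epsilon\}>\epsilon$ implies $\int_0^TQ(t)\,dt\geq\delta$.
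\end{enumerate}
In particular, $Q=0$ a.e.\ implies $D=D'$.
\end{lem}

\begin{proof}
By Lemma \ref{lem:basic}(c), $\tau'\leq\tau$. Fix $t$, put $\Gamma=Z_t-Z'_t$, and define
\[
\theta^0_t=(t+1)\wedge\inf\{s\geq t\colon S_s<S_t-\epsilon/2\}.
\]
Let $\theta=\theta^0_t\wedge\tau'$ on $\{t<\tau'\}$, and $\theta=\theta^0_t$ otherwise. This is a stopping time, and $\theta>t$. Let $\tilde D=D$ on $[0,t)$ and
\[
\tilde D_s=D_t+(D'_s-D'_t)+E_s,\qquad s\geq t,
\]
where the extra payment is either
\[
E_s=\Gamma\qquad\text{or}\qquad E_s=\tfrac\epsilon2\,(s\wedge\theta-t)\ind_{\{\Gamma>\epsilon\}}.
\]
In both cases $E\leq\Gamma$, and $E$ is continuous on $(t,\infty)$ and constant after $\theta$. We check that $\tilde D$ is admissible.
\begin{itemize}
\item On $\{\tau\leq t\}$ we have $\tilde D=D$.
\item On $\{\tau'\leq t<\tau\}$, the process $D'$ is constant after $t$, and $\tilde X_s=\Gamma+S_s-S_t-E_s$ for $s\geq t$. This is nonnegative at $t$ and for as long as $E$ increases.
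\item On $\{t<\tau'\}$ we have $\tilde X_s=X'_s+\Gamma-E_s\geq X'_s$ for $s\geq t$. So $\tilde X_s<0$ implies $X'_s<0$ and $s\geq\tau'\geq\theta$. Then neither $D'$ nor $E$ charges $[s,\infty)$.
\end{itemize}
Let $G(t)\geq0$ be the expected discounted utility added by $E$. Then
\[
v(x,\beta)\geq J_\beta(\tilde D)=J_\beta(D)-H_D(t)+H_{D'}(t)+G(t),
\]
that is, $Q(t)\geq G(t)$. The first choice of $E$ has $G(t)=\ell e^{-\beta t}\E\Gamma$, which proves (a). The second has
\[
G(t)=\E\Big[\ind_{\{\Gamma>\epsilon\}}\int_t^\theta e^{-\beta s}\big(U(d'_s+\epsilon/2)-U(d'_s)\big)\,ds\Big].
\]

Choose $M>0$ with $T\,\Pb(x+\bar S_{T+1}>M)\leq\epsilon/4$. Choose $0<\eta<1\wedge(\epsilon/4)$ with $m_T\{\theta^0_t<t+\eta\}\leq\epsilon/4$. Neither choice depends on the strategies, and $m_T\{t<\tau'<t+\eta\}\leq\eta$. Under the hypothesis of (b), there is thus a set of $m_T$-measure at least $\epsilon/4$ on which
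\[
\Gamma>\epsilon,\qquad \theta\geq t+\eta,\qquad D'_{T+1}\leq M.
\]
There, $d'\leq2M/\eta$ on at least half of $[t,t+\eta]$. By concavity of $U$,
\[
\int_0^TQ(t)\,dt\geq\frac{\epsilon\eta}{8}\,e^{-\beta(T+1)}\Big(U\big(\tfrac{2M}\eta+\tfrac\epsilon2\big)-U\big(\tfrac{2M}\eta\big)\Big)=:\delta>0 .
\]
Finally, if $Q=0$ a.e., then (b) and right-continuity give $Z=Z'$, and Lemma \ref{lem:basic}(c) gives $D=D'$.
\end{proof}

\begin{thm}\label{thm:comp}
Assume \textup{(A1)} and \textup{(A2)}. Let $x_1\geq x_2$ and $\beta_0<\beta_1<\beta_2$, and let $D^i$ be any optimal strategy for $(x_i,\beta_i)$, $i=1,2$. Then, almost surely,
\[
\tau^1\geq\tau^2\qquad\text{and}\qquad Z^1_t\geq Z^2_t\quad\text{for all }t\geq0 .
\]
The same holds for $\beta_1=\beta_2$ if at least one of the two problems has a unique optimal strategy.
\end{thm}

\begin{proof}
Apply Lemma \ref{lem:exchange} to $D^1$ and $D^2$, obtaining $D^\vee\in\C(x_1)$ and $D^\wedge\in\C(x_2)$. For $\beta>\beta_0$ put
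\[
f(\beta)=J_\beta(D^2)-J_\beta(D^\wedge)=J_\beta(D^\vee)-J_\beta(D^1).
\]
Optimality gives $f(\beta_1)\leq0\leq f(\beta_2)$. Let $Q$ be the function of Lemma \ref{lem:spare} for the pair $(D^2,D^\wedge)$ at $(x_2,\beta_2)$. Since $D^2$ has zero regret there, \eqref{shift} with $h=\beta_2-\beta_1$ yields
\[
0\geq f(\beta_1)-f(\beta_2)=h\int_0^\infty e^{ht}Q(t)\,dt .
\]
As $Q\geq0$, it vanishes a.e. Hence $D^\wedge=D^2$, which means $Z^2\leq Z^1$.

If $\beta_1=\beta_2$, then $f(\beta_1)=0$, so $D^\vee$ and $D^\wedge$ are optimal for $x_1$ and $x_2$ respectively. Uniqueness gives $D^\vee=D^1$ or $D^\wedge=D^2$, and again $Z^2\leq Z^1$. In both cases Lemma \ref{lem:basic}(c) orders the ruin times.
\end{proof}

\begin{remark}
The quantity that increases with the capital is the reserve retained. The dividend paid need not increase; see Remark \ref{rem:example}, or the optimal band strategy of \cite{AM}.
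\end{remark}

\begin{thm}\label{thm:uniq}
Assume \textup{(A1)} and \textup{(A2)}, and fix $x\geq0$. For $\beta>\beta_0$ the following are equivalent:
\begin{enumerate}
\item[(i)] $v(x,\cdot)$ is differentiable at $\beta$;
\item[(ii)] there is an optimal $D^*$ such that, whenever $D^n\in\C(x)$ and $r(D^n)\to0$, we have $Z^n\to Z^*$ in $m_T$-measure for every $T$;
\item[(iii)] there is exactly one optimal strategy.
\end{enumerate}
These statements hold for all but countably many $\beta>\beta_0$.
\end{thm}

\begin{proof}
For $0<h<\beta-\beta_0$ put
\[
\kappa(h)=v(x,\beta-h)-2v(x,\beta)+v(x,\beta+h).
\]
Take any $D,D'\in\C(x)$, and let $Q$ be the function of Lemma \ref{lem:spare} for the pair $(D^\vee,D^\wedge)$. By \eqref{shift} and $e^{ht}\geq e^{-ht}$,
\begin{align*}
v(x,\beta-h)&\geq J_\beta(D^\vee)+h\int_0^\infty e^{-ht}H_{D^\vee}(t)\,dt,\\
v(x,\beta+h)&\geq J_\beta(D^\wedge)-h\int_0^\infty e^{-ht}H_{D^\wedge}(t)\,dt .
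\end{align*}
Add these, and use $H_{D^\vee}-H_{D^\wedge}=Q-r(D^\vee)$ together with \eqref{regret}. The result is
\begin{equation}\label{key}
\int_0^\infty e^{-ht}Q(t)\,dt\leq\frac{\kappa(h)+2r(D)+2r(D')}{h}.
\end{equation}

\emph{(i) implies (ii).} Let $D^*$ be given by Theorem \ref{thm:exist}. Apply \eqref{key} to $D^n$ and $D^*$, and call the resulting function $Q_n$. Then
\[
\limsup_n\int_0^TQ_n(t)\,dt\leq e^{hT}\kappa(h)/h .
\]
By (i), the right side tends to $0$ as $h\downarrow0$. Since $Z^\vee-Z^\wedge=|Z^n-Z^*|$, Lemma \ref{lem:spare}(b) shows that for each $\epsilon>0$ we have $m_T\{|Z^n-Z^*|>\epsilon\}\leq\epsilon$ for all large $n$.

\emph{(ii) implies (iii).} Apply (ii) to a constant sequence, and use right-continuity and Lemma \ref{lem:basic}(c).

\emph{(iii) implies (i).} Let $D^*$ be the optimal strategy. Let $\beta_n\to\beta$ strictly monotonically, and let $D^n$ be optimal for $\beta_n$. By Theorem \ref{thm:comp}, the sequences $Z^n$ and $\tau^n$ are monotone. Lemma \ref{lem:closure} gives $D\in\C(x)$ with $\limsup_nA^n\leq A$.

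The majorant $\bar A$ shows that $J_\beta(D^n)-J_{\beta_n}(D^n)\to0$. As $v(x,\cdot)$ is continuous, $J_\beta(D^n)\to v(x,\beta)$. By Fatou's lemma $D$ is optimal, so $D=D^*$. Now $(A^n-A^*)^+\to0$ in $L^1(e^{-\beta t}dt\otimes\Pb)$, and the integral of $A^n-A^*$ tends to $0$ by \eqref{parts}. Hence $A^n\to A^*$ in that space. Dominated convergence gives
\[
\partial_bJ_b(D^n)\big|_{b=\beta_n}=\E\int_0^\infty(1-\beta_nt)e^{-\beta_nt}A^n_t\,dt\longrightarrow\partial_bJ_b(D^*)\big|_{b=\beta}.
\]
The left side is a subgradient of $v(x,\cdot)$ at $\beta_n$. It therefore tends to the right or the left derivative at $\beta$, according to the side from which $\beta_n$ approaches. The two derivatives are thus equal.

The last assertion holds because a finite convex function has at most countably many points of nondifferentiability.
\end{proof}

\section{Asymptotic Analysis}\label{sec:asympt}

In this section $\ell=0$, so (A2) is void. We take $U$ strictly concave and continuously differentiable on $(0,\infty)$, and write $U'(0)=U'(0+)\leq\infty$. Let $I$ be the inverse of $U'$, extended by $I=0$ on $[U'(0),\infty]$.

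The next theorem replaces the feedback formula $c^*=I(v_x)$ of the Markov case. In concave consumption problems with a borrowing constraint, the supermartingale property of the shadow price is classical \cite{CW,EKJ}.

\begin{thm}\label{thm:euler}
For such $U$, under \textup{(A1)}, every optimal strategy is absolutely continuous. For each of them there is a c\`adl\`ag supermartingale $Y$, with values in $[0,\infty]$, such that a version of its rate is
\begin{equation}\label{euler}
d_t=I(e^{\beta t}Y_t),\qquad 0\leq t<\tau .
\end{equation}
This version is finite and c\`adl\`ag on $[0,\tau)$.
\end{thm}

The proof is in Appendix \ref{appb}. Below, $D^x$ denotes any optimal strategy for the capital $x$, and $d^x$ is the version \eqref{euler} of its rate, set to $0$ from the ruin time on.

\subsection{General Risk Process \eqref{risk} and Power Utility Function}

\begin{thm}\label{thm:power}
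Let $U(c)=c^\alpha/\alpha$ with $\alpha\in(0,1)$, assume \textup{(A1)}, and put $k=\beta/(1-\alpha)$. Then
\[
\lim_{x\to\infty}\frac{v(x,\beta)}{x^\alpha}=\frac1\alpha\Big(\frac{1-\alpha}{\beta}\Big)^{1-\alpha}.
\]
Moreover, for all $0<s<T$, in probability as $x\to\infty$,
\begin{equation}\label{turnpike}
\tau^x\to\infty,\qquad \sup_{0\leq t\leq T}\Big|\frac{X^x_t}{x}-e^{-kt}\Big|\to0,\qquad \sup_{s\leq t\leq T}\Big|\frac{d^x_t}{X^x_t}-k\Big|\to0 .
\end{equation}
\end{thm}

\subsection{General Risk Process \eqref{risk} and Logarithmic Utility Function}

\begin{thm}\label{thm:log}
Let $U(c)=\ln(1+c)$. Assume \textup{(A1)} and
\begin{equation}\label{logmoment}
\E\int_0^\infty e^{-\beta t}\ln\Big(1+\sup_{s\leq t}|S_s|\Big)dt<\infty .
\end{equation}
Then, as $x\to\infty$,
\[
v(x,\beta)=\frac1\beta\big(\ln(\beta x)-1\big)+o(1),
\]
and \eqref{turnpike} holds with $k=\beta$.
\end{thm}

Both theorems are proved in Appendix \ref{appc}.

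\begin{remark}
The constants agree with those found in \cite{BCP} for exponential claims. No net profit condition is needed here, and Theorem \ref{thm:power} requires no moment of the claims. On the other hand, \cite{BCP} describes the rate at time $0$, about which \eqref{turnpike} makes no claim. For asymptotic linearity in Markov consumption models without ruin, see \cite{MT}.
\end{remark}

\section{Error Analysis}\label{sec:error}

A numerical scheme usually delivers a strategy with small regret. Theorem \ref{thm:uniq} shows that, outside countably many discount rates, the reserves of such a strategy are close to the optimal ones. When $\ell>0$, and in particular in de Finetti's problem, the distance has an explicit bound in terms of the value at three discount rates.

\begin{thm}\label{thm:error}
Assume \textup{(A1)}, \textup{(A2)} and $\ell>0$. For all $D,D'\in\C(x)$ and $0<h<\beta-\beta_0$,
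\begin{multline*}
\E\int_0^\infty e^{-(\beta+h)t}|Z_t-Z'_t|\,dt\\
\leq\frac{v(x,\beta-h)-2v(x,\beta)+v(x,\beta+h)+2r(D)+2r(D')}{\ell h}.
\end{multline*}
For each $x$ and Lebesgue almost every $\beta>\beta_0$, there is a finite $C=C(x,\beta)$ such that the unique optimal strategy $D^*$ satisfies
\begin{equation}\label{sqrt}
\E\int_0^\infty e^{-\beta t}|Z_t-Z^*_t|\,dt\leq C\sqrt{r(D)}\qquad\text{for all }D\in\C(x).
\end{equation}
\end{thm}

\begin{proof}
The first bound is \eqref{key} combined with Lemma \ref{lem:spare}(a). A convex function is twice differentiable almost everywhere, and at such $\beta$ we have $\kappa(h)=O(h^2)$. Since $U(c)\geq\ell c$, assumption (A1) gives
\[
K:=\E\int_0^\infty(1+t)e^{-\beta t}(x+\bar S_t)\,dt<\infty.
\]
As $1-e^{-ht}\leq ht$, the left side of \eqref{sqrt} is at most $Kh+(\kappa(h)+2r(D))/(\ell h)$. If $r(D)$ is small and positive, take $h=\sqrt{r(D)}$. If $r(D)=0$, let $h\downarrow0$. For larger regrets, use that the left side is at most $K$.
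\end{proof}

\begin{remark}\label{rem:example}
Any countable set can be the exceptional set of Theorem \ref{thm:uniq}. Let $U(c)=c$ and $x=1$, and let $a>0$ be integrable and $\F_0$-measurable. Put $S_t=-t$ for $t\leq1$ and $S_t=-1+a(t-1)$ for $t\geq1$. A company that pays anything before time $1$ is ruined by then, and does best by paying $1$ at once. Otherwise it does best by paying at rate $a$ from time $1$ on. Hence
\[
v(1,\beta)=\E\max\{1,\;ae^{-\beta}/\beta\},
\]
and uniqueness fails exactly when $\Pb(a=\beta e^\beta)>0$.

The same example shows that the exponent in \eqref{sqrt} cannot be improved in general. Let $a$ be uniform on an interval with $\beta e^\beta$ in its interior. Paying $1$ at once also on $\{\beta e^\beta<a<\beta e^\beta+\epsilon\}$ creates a regret of order $\epsilon^2$ and a distance of order $\epsilon$.

Finally, for a constant $a>\beta e^\beta$, every capital $x<1$ is paid out immediately, while the capital $x=1$ yields no dividend before time $1$.
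\end{remark}

\begin{remark}
Assumption (A2) cannot be dropped from Theorem \ref{thm:exist}. Let $U(c)=c$, $x=1$ and $a>\beta(1+\beta)$, and let $\zeta$ be exponential with mean $1$. Put $S=0$ before $\zeta\wedge1$. From that time on, put $S_t=-1+a(t-\zeta)$ if $\zeta<1$, and $S_t=-2$ otherwise. In the natural filtration, a strategy is deterministic before $\zeta\wedge1$. If its payments there begin at time $s<1$, the best payoff is
\[
\phi(s)=\frac a\beta\int_0^se^{-(1+\beta)t}\,dt+e^{-(1+\beta)s},
\]
which is strictly increasing in $s$. If they never begin, the payoff is at most $\phi(1)-e^{-(1+\beta)}$. The supremum $\phi(1)$ is not attained.
\end{remark}

\appendix

\section{Proof of Lemma \ref{lem:closure}}\label{appa}

\begin{proof}
Let $\sigma=\lim\tau^n$, and let $D^\circ$ be the right-continuous version of $t\mapsto\limsup_nD^n_t$, with $D^\circ_{0-}=0$. It is adapted, nondecreasing and bounded by $x+\bar S_t$.

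Fix $\omega$ outside a null set. For a.e.\ $t<\sigma$, the sequence $D^n_t$ eventually equals $R_t-Z^n_t$, and so converges. For $t>\sigma$, eventually $D^n_t=D^n_\infty$. Say that monotone functions converge weakly if they converge at all positive continuity points of the limit. Every weak limit point of $(D^n)$ then equals $D^\circ$ on $[0,\sigma)$ and is constant on $[\sigma,\infty)$, so it has density $d^\circ$. Moreover, $D^\circ$ is itself a limit point: if $\sigma<\infty$, take a subsequence along which $D^n_\infty$ tends to its upper limit.

\emph{Step 1: the inequality.} Suppose that $D^n\to\hat D$ weakly along a subsequence. Let $T>t$ be a continuity point of $\hat D$, and partition $[0,T]$ at continuity points into intervals $B$. Write $D(B)$ for the mass of $B$ under $dD$. By Jensen's inequality, along the subsequence,
\[
\int_0^TU_0(d^n_s)\,ds\leq\sum_B|B|\,U_0\Big(\frac{D^n(B)}{|B|}\Big)\longrightarrow\int_0^TU_0(g_s)\,ds,
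\]
where $g=\hat D(B)/|B|$ on $B$. As the mesh tends to $0$, we have $g\to d^\circ$ a.e., while $\int_0^Tg=\hat D_T$. Since $U_0(c)/c\to0$, the functions $U_0(g)$ are uniformly integrable. The last integral therefore tends to $\int_0^TU_0(d^\circ_s)\,ds$. Let $T\downarrow t$. By Helly's theorem every subsequence has a weakly convergent subsequence, so for the whole sequence
\[
\limsup_n\int_0^tU_0(d^n_s)\,ds\leq\int_0^tU_0(d^\circ_s)\,ds .
\]
Also $\limsup_nD^n_t\leq D^\circ_t$. Thus \eqref{split} gives $\limsup_nA^n_t\leq A^\circ_t$.

\emph{Step 2: no payments after ruin.} Work along a subsequence converging weakly to $D^\circ$, and suppose $X^\circ_t<0$. At continuity points $t_2>t$ close to $t$ we have $D^\circ_{t_2}>R_{t_2}$. So eventually $X^n_{t_2}<0$, and $D^n$ is constant after $t_2$. It follows that $D^\circ$ is constant on $[t,\infty)$, and hence on $[\tau^\circ,\infty)$. Condition \eqref{adm} can therefore fail only on the event
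\[
\Omega_0=\{\tau^\circ<\infty,\ X^\circ_{\tau^\circ}<0,\ \Delta D^\circ_{\tau^\circ}>0\}\in\F_{\tau^\circ}.
\]
If $\ell=0$, we delete the jump at $\tau^\circ$ on $\Omega_0$. The resulting strategy is admissible and has the same accumulated utility, which finishes this case.

\emph{Step 3: if $\ell>0$, then $\Pb(\Omega_0)=0$.} On $\Omega_0$ put $t=\tau^\circ$, and let $t_2>t$ be a continuity point. Suppose that $\limsup_nD^n_{t-}\leq D^\circ_{t-}$, as is the case when $t=0$. Along the subsequence of Step 2, eventually $D^n_{t_2}>D^n_{t-}$. Lemma \ref{lem:basic}(b) gives $D^\circ_{t_2}\leq\sup_{[t,t_2]}R$. Letting $t_2\downarrow t$ yields $X^\circ_t\geq0$, a contradiction. Hence $(\tau^\circ(\omega),\omega)$ lies in
\[
\Theta=\{(t,\omega)\colon t>0,\ \limsup\nolimits_nD^n_{t-}>D^\circ_{t-}\},
\]
where the upper limit is taken along the whole sequence. The same argument on $[t_1,t_2]$, with continuity points $t_1\uparrow t$ and $t_2\downarrow t$, gives $D^\circ_t\leq R_{t-}\vee R_t$. Since $D^\circ_t>R_t$, we obtain $\Delta S_t<0$.

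The set $\Theta$ is predictable and is contained in the set of jumps of $D^\circ$, so it is thin. A predictable thin set is a countable union of graphs of predictable times \cite[Lemma I.2.23]{JS}. By (A2), $S$ has almost surely no downward jump on $\Theta$. Thus $\Omega_0$ is null and $D^\circ$ is admissible.
\end{proof}

\section{Proof of Theorem \ref{thm:euler}}\label{appb}

\begin{proof}
Let $D$ be optimal and put $D^a_t=\int_0^td_s\,ds$. Then $X^a\geq X$, so $D^a$ is admissible and $Z^a\geq Z$. Since $\ell=0$, we have $A^a=A$. The function $Q$ of the pair $(D^a,D)$ vanishes, and Lemma \ref{lem:spare} gives $D=D^a$.

Take $d=0$ on $[\tau,\infty)$, and put $y_t=e^{-\beta t}U'(d_t)$ for $t<\tau$ and $y_t=0$ otherwise. For rational $q>0$ define
\[
Y^0_q=\operatorname*{ess\,sup}_h\,\E\Big[\int_q^\infty y_sh_s\,ds\,\Big|\,\F_q\Big].
\]
Here $h\geq0$ ranges over progressive processes that vanish outside $[q,\tau)$ and satisfy $\int h_s\,ds\leq1$. This family is stable under pasting on events of $\F_q$, so $Y^0_q$ is an increasing limit of such conditional expectations. It follows that $Y^0$ is a supermartingale.

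A bounded supermartingale indexed by the rationals has right limits, and these form a c\`adl\`ag supermartingale \cite[Section II.2]{RY}. Applying this to $Y^0\wedge K$ for each $K\in\mathbb N$, we see that $Y_t=\lim_{q\downarrow t,\,q>t}Y^0_q$ is a c\`adl\`ag supermartingale with values in $[0,\infty]$. By bounded convergence,
\begin{equation}\label{rightlim}
\E[Y^0_q\wedge K\mid\F_t]\longrightarrow Y_t\wedge K\quad\text{in }L^1,\qquad q\downarrow t .
\end{equation}

\emph{Step 1: $Y\geq y$ a.e.} The choice $h=n\ind_{[q,q+1/n)}\ind_{[0,\tau)}$ and \eqref{rightlim} give
\[
Y_t\geq\E\Big[n\int_t^{t+1/n}(y_s\wedge K)\,ds\,\Big|\,\F_t\Big].
\]
For a.e.\ $t$, the right side tends to $y_t\wedge K$ by Lebesgue's differentiation theorem. Let $K\to\infty$.

\emph{Step 2: $Y\leq y$ a.e.\ on $\{d>0\}$.} Fix $q$, a process $h$ as above, $\eta>0$ and a progressive set $B\subset\{t<q,\ d_t>\eta\}$. Put $\Lambda=\int_0^q\ind_B\,dt$. For $0<\epsilon<\eta/2$ consider the rate
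\[
d-\epsilon\ind_B+\epsilon\Lambda h .
\]
It only defers payments, and it vanishes after $\tau$, so it is admissible. Compare its payoff with that of $d$, divide by $\epsilon$ and let $\epsilon\downarrow0$. Bounded convergence on $B$ and monotone convergence after $q$ give
\[
\E\int_0^q\ind_B\,y_t\,dt\geq\E\Big[\Lambda\int_q^\infty y_sh_s\,ds\Big].
\]
Take the supremum over $h$, and let $N_t$ be the c\`adl\`ag martingale $\E[Y^0_q\wedge K\mid\F_t]$. Then
\[
\E\int_0^q\ind_B\,y_t\,dt\geq\E[\Lambda Y^0_q]\geq\E\int_0^q\ind_B\,N_t\,dt .
\]
The set $B=\{t<q,\ d_t>\eta,\ y_t<N_t\}$ is therefore null. Let $\eta\downarrow0$, use \eqref{rightlim}, and let $K\to\infty$.

The two steps give \eqref{euler} almost everywhere. A nonnegative right-continuous supermartingale vanishes from the first time that it, or its left limit, is zero \cite[Proposition II.3.4]{RY}. Apply this to $Y\wedge1$. Since $Y\geq y>0$ a.e.\ before $\tau$, both $Y$ and $Y_-$ are positive before $\tau$. As $I$ is continuous on $(0,\infty]$, the right side of \eqref{euler} is finite and c\`adl\`ag on $[0,\tau)$.
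\end{proof}

\section{Proof of Theorems \ref{thm:power} and \ref{thm:log}}\label{appc}

\begin{proof}
In the power case put $u(g)=g^\alpha/\alpha$ and $g^x_t=d^x_t/x$. In the logarithmic case put $\alpha=0$, $u(g)=\ln g$ and $g^x_t=(1+d^x_t)/x$. Let
\[
F^x=\int_0^\infty e^{-\beta t}u(g^x_t)\,dt,\qquad g^*_t=ke^{-kt},\qquad w=\int_0^\infty e^{-\beta t}u(g^*_t)\,dt .
\]
In the power case $\E F^x=x^{-\alpha}v(x,\beta)$ and $w=k^{\alpha-1}/\alpha$. In the logarithmic case $\E F^x=v(x,\beta)-\beta^{-1}\ln x$ and $w=(\ln\beta-1)/\beta$. The assertions about $v$ thus say that $\E F^x\to w$. All limits below are along an arbitrary sequence $x\to\infty$.

\emph{Step 1: lower bound.} Fix $\epsilon\in(0,1)$ and pay at the rate $(1-\epsilon)xg^*_t$ until ruin. Then $X_t\geq\epsilon x+S_t$, so
\[
\Pb(\tau\leq t)\leq\Pb\Big(\sup_{s\leq t}|S_s|\geq\epsilon x\Big)\longrightarrow0 .
\]
In the power case this gives $\liminf\E F^x\geq(1-\epsilon)^\alpha w$. In the logarithmic case, for $\beta x\geq1$, the utility at time $t$ is at least
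\[
\ln\big((1-\epsilon)xg^*_t\big)-\ln(\beta x)\ind_{\{\tau\leq t\}}.
\]
By \eqref{logmoment}, $\ln(\beta x)\int_0^\infty e^{-\beta t}\Pb(\tau\leq t)\,dt\to0$. So $\liminf\E F^x\geq w+\beta^{-1}\ln(1-\epsilon)$. Letting $\epsilon\downarrow0$, we get $\liminf\E F^x\geq w$ in both cases.

\emph{Step 2: upper bound.} Lemma \ref{lem:basic}(b) gives
\begin{equation}\label{budget}
\int_0^tg^x_s\,ds\leq1+(t+\bar S_t)/x .
\end{equation}
Since $u\leq U$, the use of Jensen's inequality in that lemma shows that, for $x\geq1$ and $L\geq0$,
\[
\int_L^\infty e^{-\beta t}u(g^x_t)\,dt\leq W_L:=\beta\int_L^\infty e^{-\beta t}(1+t)U(1+t+\bar S_t)\,dt .
\]
By (A1), $\E W_0<\infty$. Fix $T$ and define
\[
\Phi^x_t=u(g^*_t)+u'(g^*_t)(g^x_t-g^*_t)-u(g^x_t)\geq0,\qquad \Psi^x=1\wedge\int_0^Te^{-\beta t}\Phi^x_t\,dt .
\]
We have $e^{-\beta t}u'(g^*_t)=k^{\alpha-1}$ for all $t$. For $L\geq T$, \eqref{budget} therefore gives, almost surely,
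\[
\limsup_x\,(F^x+\Psi^x)\leq\int_0^Le^{-\beta t}u(g^*_t)\,dt+k^{\alpha-1}e^{-kL}+W_L .
\]
The right side tends to $w$ as $L\to\infty$. Fatou's lemma, with the majorant $W_0+1$, yields $\limsup\E(F^x+\Psi^x)\leq w$. With Step 1, this shows that $\E F^x\to w$ and $\E\Psi^x\to0$. By strict concavity of $u$, we conclude that $g^x\to g^*$ in $m_T$-measure for every $T$.

\emph{Step 3: ruin time and reserves.} After ruin $g^x\leq1/x$, so Step 2 forces $\tau^x\to\infty$ in probability. For $L\geq T$, by \eqref{budget},
\[
\int_0^T|g^x_t-g^*_t|\,dt\leq2\int_0^L(g^*_t-g^x_t)^+dt+e^{-kL}+(L+\bar S_L)/x .
\]
Letting $x\to\infty$ and then $L\to\infty$ shows that the left side tends to $0$ in probability. Since $X^x_t/x=1+S_t/x-\int_0^t(d^x_s/x)\,ds$, the second limit in \eqref{turnpike} follows.

\emph{Step 4: the rate.} Let $Y^x$ be given by Theorem \ref{thm:euler}, and put $M^x=(kx)^{1-\alpha}Y^x$. Where $d^x>0$ we have $M^x=(g^x/g^*)^{\alpha-1}$. Hence $M^x\to1$ in $m_L$-measure for every $L$.

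The process $N^x=(M^x\wedge2)-1$ is a bounded c\`adl\`ag supermartingale. Every subsequence has a further subsequence along which $\E|N^x_t|\to0$ for a.e.\ $t$. Choose two such times $t_1<s$ and $t_2>T$. Doob's maximal inequality gives, for $\epsilon>0$,
\[
\epsilon\,\Pb\Big(\sup_{t_1\leq t\leq t_2}|N^x_t|\geq\epsilon\Big)\leq\E|N^x_{t_1}|+2\,\E|N^x_{t_2}|\longrightarrow0 .
\]
Therefore $\sup_{s\leq t\leq T}|M^x_t-1|\to0$ in probability. Before ruin, \eqref{euler} reads
\[
\frac{d^x_t}{x}=g^*_t\,(M^x_t)^{-1/(1-\alpha)}\qquad\text{or}\qquad\frac{d^x_t}{x}=\Big(\frac{g^*_t}{M^x_t}-\frac1x\Big)^+,
\]
in the power and the logarithmic case respectively. Together with Step 3, this proves the last limit in \eqref{turnpike}.
\end{proof}

\end{document}
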